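\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\size}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\own}{own}

\begin{document}

\title{Tight Approximation Bounds for Hypervolume-Based Archiving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how close a multiobjective optimizer can get to the optimal hypervolume when it stores $\mu$ solutions, receives $\lambda$ new ones per generation, and never lets its hypervolume decrease. For large $\mu$, the best achievable ratio was known to lie between $1+\Omega(1/\lambda)$ and $2$. We prove that, for every fixed number $d\geq 2$ of objectives and all $1\leq\lambda<\mu$, it is
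$1+\Theta\big(\min\{\lambda,\mu-\lambda\}^{(d-2)/(d-1)}/\lambda\big)$.
Thus $\Theta(\epsilon^{-(d-1)})$ offspring are necessary and sufficient for a ratio of $1+\epsilon$ at all population sizes. When $d$ is unrestricted, the ratio is $1+(1-\lambda/\mu)(1-O(\mu^{-1/2}))$. The bounds are unconditional and assume nothing about the Pareto front.
\end{abstract}

\section{Introduction}

A design that is judged on several metrics can be given a single score by multiplying its advantages over a reference design. De Wynter~\cite{deWynter} selects neural architectures in this way. His $W$-coefficient multiplies the relative savings in size and in inference cost, measured from a \emph{maximum point}, by the inverse of the surrogate error. It is therefore the volume of a box. His algorithm sorts the candidates, visits them at a regular stride, and remembers the one with the largest box.

Often one wants to remember $\mu$ designs that represent different trade-offs. The score then becomes the volume of a union of $\mu$ boxes, known as the \emph{hypervolume}~\cite{ZT}. Widely used optimizers such as SMS-EMOA~\cite{SMS} and MO-CMA-ES~\cite{MOCMA} select by this score. In each generation they produce $\lambda$ offspring, and an \emph{archiver} decides which $\mu$ of the $\mu+\lambda$ solutions survive.

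With a single stored design, keeping the best one seen cannot go wrong. With several, it can. If $\lambda<\mu$, a suboptimal population may admit no improvement that uses only $\lambda$ new points, and an archiver that never accepts a loss stays there forever. How much can this cost? The known upper bound tends to $2$ as $\mu$ grows, for every fixed $\lambda$, while the known lower bounds tend to $1$ as $\lambda$ grows~\cite{BF,UT}. These bounds do not even tell us whether a large population benefits from a bounded number of additional offspring.

We settle this question. Our upper bound uses devices that resemble those of~\cite{deWynter}: a maximum point, a sorted search space, and a stride. There, they rest on an assumption meant to make all objectives rank the candidates alike. Points on one ray from the reference point are always ranked alike; we sort and sample \emph{rays}, and use a separate maximum point for each cone of rays.

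\subsection{Summary of Results}

Let $\alpha_d(\mu,\lambda)$ be the best ratio that a non-decreasing archiver can guarantee with $d$ objectives, under the most favorable offspring (Definition~\ref{def:alpha}). For fixed $d\geq2$ and all $1\leq\lambda<\mu$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:main}
\alpha_d(\mu,\lambda)=1+\Theta\left(\frac{\min\{\lambda,\mu-\lambda\}^{(d-2)/(d-1)}}{\lambda}\right).
\end{equation}
For $\lambda\leq\mu/2$ this is $1+\Theta(\lambda^{-1/(d-1)})$. The lower bound holds for every non-decreasing archiver. The upper bound holds for every such archiver that takes an improvement whenever one is available. If it takes the best improvement, then $O((\mu/\lambda)\log\lambda)$ generations suffice for a relative error of $O(\lambda^{-1/(d-1)})$ (Theorem~\ref{thm:time}).

For unrestricted $d$, we show that the ratio is at most $2-\lambda/\mu$, and that its excess over $1$ is within a factor $1+2/\sqrt\mu$ of this bound (Lemma~\ref{lem:two} and Theorem~\ref{thm:many}).

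\subsection{Related Work}

Zitzler, Thiele, and Bader~\cite{ZTB} observed that the optimum is always reachable when $\lambda=\mu$, but not when $\lambda=1$. Bringmann and Friedrich~\cite{BF} introduced the approximation ratio studied here, and bounded it between $1+0.1338(1/\lambda-1/\mu)$ and $2$. Ulrich and Thiele~\cite{UT} used the theory of submodular functions~\cite{NWF} to lower the upper bound to $2-(\lambda-p)/\mu$, where $p=\lambda\lceil\mu/\lambda\rceil-\mu$. They also gave a lower bound of the form $1+\Theta(1/\lambda)$. To our knowledge these are the best previous bounds.

For the offline problem of choosing $\mu$ out of $n$ given points, Bringmann, Cabello, and Emmerich~\cite{BCE} proved NP-hardness for $d=3$ and gave an efficient approximation scheme for fixed $d$. That scheme builds its solution from the whole input, and does not bound the quality of local optima. Like them, and like Papadimitriou and Yannakakis~\cite{PY}, we use a grid in logarithmic coordinates. For volume selection with other shapes, see~\cite{BCM}.

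The analysis of geometric local search through separators goes back to Chan and Har-Peled~\cite{CH} and Mustafa and Ray~\cite{MR}, and Jartoux and Mustafa~\cite{JM} proved matching lower bounds for problems of that kind. The closest method to ours is that of Chaplick et al.~\cite{CDRS}, who handle a cardinality constraint by balancing the pieces of a planar exchange graph. Planarity is natural for $d\leq3$, but for $d\geq4$ the boxes on the boundary of a union can meet in large complete bipartite patterns. We therefore separate directions instead of boxes, and balance the pieces with Alon's necklace theorem~\cite{Alon}. Other borrowed ideas are credited where they occur. From~\cite{deWynter} we take the terms ``$W$-coefficient'' and ``maximum point'', but no theorem.

\subsection{Outline}

Section~\ref{sec:problem} defines the problem and gives the lower bounds, with one construction deferred to Appendix~\ref{app:lattice}. Section~\ref{sec:procedure} describes a procedure that breaks the passage from one population to another into small swaps. Section~\ref{sec:analysis} analyzes it and derives the upper bounds, and Section~\ref{sec:conclusion} discusses what remains open.

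\section{Hypervolume-Based Archiving}\label{sec:problem}

\subsection{Background}

We maximize $d\geq2$ objectives and place the reference point at the origin, so a solution is a point of $\R^d_{>0}$.\footnote{A solution that does not beat the reference point in every objective covers no volume, and may be replaced by the origin. The upper bounds allow such solutions, by the perturbation that opens the proof of Theorem~\ref{thm:exchange}.} Inequalities between points are coordinatewise. Throughout,
\[
D=d-1,\qquad \beta=1-1/D,\qquad 1\leq\lambda<\mu,
\]
and all constants, including those in asymptotic notation, depend on $d$ only.

\begin{definition}
The \emph{box} of a point $p$ is $\bx(p)=\prod_a(0,p_a]$, and its \emph{$W$-coefficient} is $\W(p)=\prod_a p_a$. For a finite family $Z$ of points, let $U(Z)=\bigcup_{p\in Z}\bx(p)$. The \emph{hypervolume} of $Z$ is $H(Z)=\vol U(Z)$. For a measurable set $R$ we write $H_R(Z)=\vol(U(Z)\cap R)$.
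\end{definition}

A \emph{population} is a family of $\mu$ points. Repetitions are allowed, and repeated points count as different members.

\subsection{The Archiving Problem}

A \emph{$(\mu+\lambda)$-archiver} receives a population and $\lambda$ offspring, and keeps $\mu$ of these $\mu+\lambda$ points. It is \emph{non-decreasing} if the hypervolume never drops. It is \emph{increasing} if, in addition, the hypervolume rises whenever some choice makes it rise. It is \emph{locally optimal} if it always makes a choice of maximum hypervolume.

\begin{definition}[after \cite{BF}]\label{def:alpha}
An archiver is \emph{$\alpha$-approximate} if, for every feasible set $Y\subseteq\R^d_{>0}$, every initial population in $Y$, and every population $O$ in $Y$, some finite sequence of offspring from $Y$ leads it to a population $S$ with $\alpha H(S)\geq H(O)$. We write $\alpha_d(\mu,\lambda)$ for the infimum of the $\alpha$ for which a non-decreasing $\alpha$-approximate archiver exists.
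\end{definition}

\begin{definition}
A population $S$ is \emph{stable} against a population $O$ if $H((S\setminus A)\cup B)\leq H(S)$ for all $A\subseteq S$ and $B\subseteq O$ with $\size B\leq\min\{\size A,\lambda\}$.
\end{definition}

\begin{lemma}\label{lem:two}
Every increasing archiver can be led to a population that is stable against $O$. Every such population $S$ satisfies $H(O)\leq(2-\lambda/\mu)H(S)$.
\end{lemma}
\begin{proof}
While some pair $(A,B)$ violates stability, offer $B$ as offspring, padded with other points of $O$. The hypervolume rises each time. Only finitely many populations can be formed from $O$ and the initial points, so the process ends.

Let $s$, $o$, and $c$ be the volumes of $U(S)\setminus U(O)$, $U(O)\setminus U(S)$, and $U(S)\cap U(O)$, and let $\gamma=\lambda/\mu$. Choose $A$ and $B$ of size $\lambda$, uniformly and independently. A point of the first set is lost with probability at most $\gamma$. A point of the second is gained with probability at least $\gamma$. A point of the third is lost with probability at most $\gamma(1-\gamma)$. Stability gives $o\leq s+(1-\gamma)c$, and so $H(O)=o+c\leq(2-\gamma)(s+c)$. \qed
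\end{proof}

\subsection{Limits of Archiving}

Call a population $S$ a \emph{trap} in $Y$ if every other population that can be formed from $S$ and $\lambda$ offspring in $Y$ has a smaller hypervolume. No non-decreasing archiver leaves a trap, even if it has memory or uses randomness. Hence $\alpha_d(\mu,\lambda)\geq H(O)/H(S)$ for every population $O$ in $Y$.

Our traps come from two equally good populations whose mixtures are all worse.

\begin{lemma}\label{lem:lattice}
There is a constant $c>0$ such that, for every $\mu\geq2$, there are disjoint sets $S,O\subset\R^d_{>0}$ of $\mu$ points each with the following properties.
\begin{enumerate}
\item $H(S)=H(O)$, and $\W(p)\leq2$ for all $p\in S\cup O$.
\item Deleting any point of $S$ decreases its hypervolume.
\item If $Z\subset S\cup O$ has $\mu$ points, exactly $t$ of them in $O$, and $0<t<\mu$, then
\[
H(Z)\leq H(S)-c\min\{t,\mu-t\}^\beta.
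\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lattice}. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r=\min\{\lambda,\mu-\lambda\}$. Then $\alpha_d(\mu,\lambda)\geq1+\Omega(r^\beta/\lambda)$.
\end{theorem}
\begin{proof}
Take $S$ and $O$ from Lemma~\ref{lem:lattice}, and multiply the last coordinate of every point of $O$ by $1+\eta$, where $\eta=cr^\beta/(4\lambda)$. Now $H(O)=(1+\eta)H(S)$, and each box of $O$ has grown by at most $2\eta$. The function $t\mapsto\min\{t,\mu-t\}^\beta/t$ is non-increasing. A mixture $Z$ with $1\leq t\leq\lambda$ points of $O$ and $\mu-t$ points of $S$ therefore satisfies
\[
H(Z)\leq H(S)-ct\,r^\beta/\lambda+2\eta t<H(S).
\]
Any population other than $S$ that is reachable in one generation has its distinct points inside such a mixture, or inside a proper subset of $S$. So $S$ is a trap in $S\cup O$. \qed
\end{proof}

With sufficiently many objectives, Lemma~\ref{lem:two} is asymptotically tight. We realize with boxes the familiar rows-and-columns example for local search on coverage functions.

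\begin{theorem}\label{thm:many}
If $d\geq\mu^2+\mu$, then $\displaystyle\alpha_d(\mu,\lambda)\geq1+\frac{1-\lambda/\mu}{1+2/\sqrt\mu}$.
\end{theorem}
\begin{proof}
Label $\mu^2+\mu$ of the coordinates by the pairs $(i,j)$ and the indices $j$, for $1\leq i,j\leq\mu$. Let $w=\mu^{-3/2}$ and $0<y<w(\mu-\lambda)$. The point $s_i\in S$ equals $1+w$ on the coordinates $(i,\cdot)$. The point $o_j\in O$ equals $1+w$ on the coordinates $(\cdot,j)$, and $1+y(1+w)^{-\mu}$ on coordinate $j$. All other entries are $1$.

Every box contains the unit cube. Outside it, the boxes of $s_i$ and $o_j$ share a slab of volume $w$, these slabs are disjoint, and there are no other overlaps. The unshared volume of $s_i$ is $m=(1+w)^\mu-1-\mu w$, and that of $o_j$ is $m+y$. Note that $0<m\leq(\mu w)^2=1/\mu$. A mixture with $t$ points of $O$ and $\mu-t$ points of $S$ has hypervolume
\[
1+w\mu^2+\mu m+t\big(y-w(\mu-t)\big).
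\]
The last term is negative for $1\leq t\leq\lambda$, so $S$ is a trap as before. Finally, $H(S)\leq2+\sqrt\mu$, and $H(O)-H(S)=\mu y$ can be made arbitrarily close to $\sqrt\mu\,(1-\lambda/\mu)$. \qed
\end{proof}

\section{An Exchange Procedure}\label{sec:procedure}

Fix two populations $P$ and $P'$ and an integer $1\leq J\leq\mu$, and let
\[
V=H(P\cup P'),\qquad b=\mu/J,\qquad \epsilon=b^{-1/D}.
\]
Note that $J\leq\epsilon\mu=\mu^\beta J^{1/D}$. We will construct about $J$ swaps, each of about $b$ points, whose separate effects on $P$ add up to at least $H(P')-H(P)-O(\epsilon V)$. Each swap is responsible for a set of directions. The procedure is only used in the analysis, so its running time is irrelevant.

\subsection{Directions and Maximum Points}

The \emph{direction} of $x\in\R^d_{>0}$ is
\[
\theta(x)=\big(\ln(x_1/x_d),\dots,\ln(x_D/x_d)\big)\in\R^D.
\]
The points of direction $\theta$ are the positive multiples of $\omega(\theta)=(e^{\theta_1},\dots,e^{\theta_D},1)$. For a nonempty finite $Z$, let $y_Z(\theta)$ be the largest point of $U(Z)$ of direction $\theta$. Fix a point $p_Z(\theta)\in Z$ with $y_Z(\theta)\leq p_Z(\theta)$, and call it the \emph{owner} of $\theta$ in $Z$.

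The second part of the next lemma is a version of the known polar formula for the hypervolume; see~\cite{GZ}.

\begin{lemma}\label{lem:rays}
If $\norm{\theta-\theta'}_\infty\leq\eta$, then $y_Z(\theta)\leq e^{2\eta}y_Z(\theta')$. Moreover, $H(Z)=\frac1d\int_{\R^D}\W(y_Z(\theta))\,d\theta$.
\end{lemma}
\begin{proof}
Write $y_Z(\theta)=h(\theta)\omega(\theta)$. Since $e^{-\eta}h(\theta)\omega(\theta')\leq y_Z(\theta)$, we have $h(\theta)\leq e^\eta h(\theta')$. Together with $\omega(\theta)\leq e^\eta\omega(\theta')$, this gives the first claim. The substitution $x=t\,\omega(\theta)$ has Jacobian $t^De^{\theta_1+\dots+\theta_D}$, and integrating over $0<t\leq h(\theta)$ gives the second. \qed
\end{proof}

A \emph{site} $z\in\Z^D$ stands for the cube of directions $z+[0,1)^D$. Two sites are \emph{adjacent} if their $\ell_\infty$-distance is $1$.

\begin{definition}
The \emph{maximum point} of a site $z$ is $T_z=e^2\,y_{P\cup P'}(z)$, and its \emph{weight} is $u_z=\mu\,\W(T_z)/V$.
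\end{definition}

\begin{lemma}\label{lem:max}
For $Z\in\{P,P'\}$ and $\theta\in z+[0,1]^D$ we have $y_Z(\theta)\leq T_z$. The weights of adjacent sites differ by a factor of at most $e^{2d}$, and $\sum_z u_z=O(\mu)$.
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:rays} with $\eta=1$. The same lemma gives $T_z\leq e^4y_{P\cup P'}(\theta)$ for every $\theta$ in the site. Integrating, we obtain $\sum_z\W(T_z)\leq d\,e^{4d}V$. \qed
\end{proof}

Fix a finite box $Q$ of sites that contains the directions of all points of $P\cup P'$. Take it so large that the part of $U(P\cup P')$ with directions outside $Q$ has volume at most $\epsilon V$.

\subsection{Sorting the Directions}

We need an order on $Q$ that is cheap to cut, wherever the cuts fall. We obtain it by nested dissection~\cite{George}, using a weighted form of the standard geometric separator argument~\cite{MTTV,SW}.

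\begin{lemma}\label{lem:order}
There is a linear order on $Q$ with the following property. If at most $k$ sites are marked, where $k\geq1$, then there is a set $X\subseteq Q$ containing them such that:
\begin{enumerate}
\item $\sum_{z\in X}u_z^\beta=O(\mu^\beta k^{1/D})$;
\item if a marked site lies between two adjacent sites in the order, endpoints included, then both of these sites are in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to obtain the second property with ``at least one'' in place of ``both''. We can then add all sites of $Q$ adjacent to $X$, which by Lemma~\ref{lem:max} multiplies the sum by at most a constant. If $D=1$, use the natural order and let $X$ be the marked set. Now let $D\geq2$, so that $0<\beta<1$.

\emph{One separator.} Put $\gamma=5^{-D}/2$ and $\rho=1-\gamma$. We claim that every nonempty $Q'\subseteq Q$, of total weight $u$, splits into sets $Q_1,Q_2,\Sigma$ such that $Q_1$ and $Q_2$ each weigh at most $\rho u$, no site of $Q_1$ is adjacent to a site of $Q_2$, and $\sum_{z\in\Sigma}u_z^\beta=O(u^\beta)$.

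Count only the weight in $Q'$. Let $\ell\geq0$ be the least integer such that some $\ell_\infty$-ball of radius $\ell$, with center $z_0\in\Z^D$, weighs at least $\gamma u$. If $\ell=0$, take $\Sigma=\{z_0\}$ and $Q_1=\emptyset$. Otherwise, the concentric ball of radius $2\ell$ is covered by $5^D$ balls of radius $\ell-1$, so it weighs at most $u/2$. One of the concentric spheres of radii $\ell+1,\dots,2\ell$ weighs at most $u/\ell$. Let $\Sigma$, $Q_1$, and $Q_2$ be the parts of $Q'$ on, inside, and outside that sphere. The sphere has $O(\ell^{D-1})$ sites, so H\"older's inequality gives
\[
\sum_{z\in\Sigma}u_z^\beta\leq(u/\ell)^\beta\cdot O(\ell^{D-1})^{1/D}=O(u^\beta).
\]
This proves the claim.

\emph{The order.} Split $Q$ recursively, always listing $Q_1$, then $Q_2$, then $\Sigma$. Call each nonempty set that gets split a \emph{node}. Every node is an interval of the order. Let $X$ be the union of the separators of the nodes that contain a marked site. Every site is in the separator of some node, so $X$ contains the marked sites. Given two adjacent sites, the smallest node containing both has one of them in its separator. If a marked site lies between them, it belongs to that node, and so this separator is part of $X$.

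Let $\bar u=O(\mu)$ be the weight of $Q$. The nodes with weight in $(\rho^{i+1}\bar u,\rho^i\bar u]$ are pairwise disjoint, so at most $\min\{k,\rho^{-i-1}\}$ of them contain a marked site. Summing two geometric series,
\[
\sum_{z\in X}u_z^\beta=O\Big(\sum_{i\geq0}\min\{k,\rho^{-i-1}\}\,(\rho^i\bar u)^\beta\Big)=O(\bar u^\beta k^{1-\beta}),
\]
as required. \qed
\end{proof}

If a direction $\theta$ lies in the $i$th site $z$ of this order, define its \emph{position} as $i-1+\theta_1-z_1\in[0,\size Q)$. The position of a point is that of its direction. For now, assume that the $2\mu$ points of $P$ and $P'$ have distinct positions. This holds whenever their values of $\theta_1$ are distinct.

\subsection{Algorithm}

We cut the line of positions by means of the following result.

\begin{lemma}[Alon~\cite{Alon}]\label{lem:alon}
Given $m$ atomless probability measures on an interval and an integer $J\geq1$, one can cut the interval in at most $m(J-1)$ places and distribute the pieces among $J$ shares, so that every share has measure $1/J$ under each of the $m$ measures.
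\end{lemma}

We use three measures, each normalized. The first gives a set of positions the volume of the part of $U(P\cup P')$ with those positions. For the other two, surround the positions of the $2\mu$ points by disjoint short intervals. The second measure spreads a unit mass uniformly over the interval of each point of $P$, and the third does the same for $P'$.

Take the resulting pieces to be closed on the left and open on the right. Let $R_j\subseteq\R^d_{>0}$ be the set of points whose position belongs to share $j$, and put $P_j=P\cap R_j$ and $P'_j=P'\cap R_j$. Each cut meets at most one of the short intervals, so
\begin{equation}\label{eq:balance}
H_{R_j}(P\cup P')\leq V/J\quad\text{for all }j,\qquad
\sum_j\Big(\big\lvert\size{P_j}-b\big\rvert+\big\lvert\size{P'_j}-b\big\rvert\Big)\leq6J.
\end{equation}

Let $n_z$ be the number of cuts among the positions of site $z$. These cuts divide its cube into at most $n_z+1$ \emph{slabs}, each belonging to one share. Mark the sites with $n_z>0$, and let $X$ be given by Lemma~\ref{lem:order} with $k=3J$. The \emph{stride} of a site $z\in X$ is $1/s_z$, where
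\[
s_z=\left(\frac{u_z}{n_z+1}\right)^{1/D}.
\]
If $s_z\geq1$, then for every slab $\sigma$ of $z$ we choose a set $G_\sigma$ of $O(s_z^{D-1})$ directions such that every point of the boundary $\partial\sigma$ is within $\ell_\infty$-distance $1/s_z$ of $G_\sigma$. A regular grid on each of the $2D$ faces will do. Algorithm~\ref{alg:main} assembles the swaps.

\begin{algorithm}[h]
\caption{The exchange procedure.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Populations $P,P'$ and a number of shares $1\leq J\leq\mu$.
\STATE Find the maximum points, sort the sites, and cut them into shares as above.
\STATE Start with empty samples $N_j\subseteq P$ and $N'_j\subseteq P'$, for $1\leq j\leq J$.
\FOR{every slab $\sigma$ of a site $z\in X$ with $s_z\geq1$, and every $\theta\in G_\sigma$}
\STATE Add $p_P(\theta)$ to $N_j$ and $p_{P'}(\theta)$ to $N'_j$, where $j$ is the share of $\sigma$.
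\ENDFOR
\FOR{every share $j$}
\STATE $A_j\gets P_j\setminus\bigcup_iN_i$;\quad $B^0_j\gets P'_j\cup N'_j$;\quad $\Delta_j\gets\big\lvert\size{A_j}-b\big\rvert+\big\lvert\size{B^0_j}-b\big\rvert$
\STATE $B_j\gets$ a subset of $B^0_j$ of size $\min\{\size{A_j},\size{B^0_j}\}$ that maximizes $H_{R_j}$
\ENDFOR
\RETURN the swaps $(A_j,B_j)$ for $j\in I=\{j:\Delta_j\leq b/2\}$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first show that the samples are small, and that they can replace the boxes that reach into a share from outside. This yields an exchange property, from which the time and error bounds follow.

\subsection{The Exchange Property}

\begin{lemma}\label{lem:cost}
We have $\sum_{z\in X}u_z/s_z=O(\epsilon\mu)$ and $\sum_j\Delta_j=O(\epsilon\mu)$.
\end{lemma}
\begin{proof}
Note that $u_z/s_z=u_z^\beta(n_z+1)^{1/D}\leq u_z^\beta+u_z^\beta n_z^{1/D}$. The first terms sum to $O(\mu^\beta J^{1/D})$ by Lemma~\ref{lem:order}. So do the second terms, by H\"older's inequality, because $\sum u_z=O(\mu)$ and $\sum n_z\leq3J$. This proves the first claim.

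A site $z\in X$ supplies $O((n_z+1)s_z^{D-1})=O(u_z/s_z)$ sample points. Hence $\sum_j(\size{N_j}+\size{N'_j})=O(\epsilon\mu)$. The second claim now follows from \eqref{eq:balance}, the disjointness of the sets $P_j$, and $J\leq\epsilon\mu$. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
There is a set $E$ of volume $O(\epsilon V)$ such that, for all $j$,
\[
U(P)\cap R_j\subseteq U(P_j\cup N_j)\cup E.
\]
The same holds for $P'$, $P'_j$, and $N'_j$, with a set $E'$ of volume $O(\epsilon V)$.
\end{lemma}
\begin{proof}
The two statements are symmetric. Let $E=\bigcup_{z\in X}E_z$, where
\[
E_z=\begin{cases}
\bx(T_z)&\text{if }s_z<1,\\
\{x\in\bx(T_z)\cap U(P):e^{2/s_z}x\notin U(P)\}&\text{if }s_z\geq1.
\end{cases}
\]
In the second case put $F=\bx(T_z)\cap U(P)$. Then $e^{-2/s_z}F\subseteq F$ and $E_z\subseteq F\setminus e^{-2/s_z}F$, so $\vol E_z\leq(1-e^{-2d/s_z})\vol F$. In both cases,
\[
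\vol E_z\leq\frac{2d\,\W(T_z)}{s_z}=\frac{2dV}{\mu}\cdot\frac{u_z}{s_z}.
\]
Lemma~\ref{lem:cost} gives $\vol E=O(\epsilon V)$.

Let $x\in(U(P)\cap R_j)\setminus E$. Put $x^*=y_P(\theta(x))$ and $p=p_P(\theta(x))$, so that $x\leq x^*\leq p$. If $p\in P_j$ we are done, so suppose that $p$ belongs to another share.

Join $x^*$ to $p$ by the path that is a straight segment in logarithmic coordinates. Every point $w$ on it satisfies $x^*\leq w\leq p$. Its directions form a segment, which stays in the convex set of directions covered by $Q$. By connectedness, we can choose $w$ so that $\theta(w)$ lies in the closure of a slab $\sigma$ of share $j$ and in the closure of a slab $\sigma'$ of another share. In particular, $\theta(w)\in\partial\sigma$.

The sites of $\sigma$ and $\sigma'$ are equal or adjacent, and a cut separates the positions of the two slabs. By Lemma~\ref{lem:order}, the site $z$ of $\sigma$ is in $X$. By Lemma~\ref{lem:max},
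\[
x\leq x^*\leq w\leq y_P(\theta(w))\leq T_z.
\]
Since $x\notin E_z$, it follows that $s_z\geq1$ and $e^{2/s_z}x\in U(P)$. The latter point has the same direction as $x$, so it is at most $x^*$. Choose $\theta'\in G_\sigma$ within distance $1/s_z$ of $\theta(w)$. By Lemma~\ref{lem:rays},
\[
e^{2/s_z}x\leq x^*\leq y_P(\theta(w))\leq e^{2/s_z}y_P(\theta')\leq e^{2/s_z}p_P(\theta').
\]
Thus $x$ lies in the box of $p_P(\theta')\in N_j$. \qed
\end{proof}

\begin{theorem}[The exchange property]\label{thm:exchange}
There is a constant $C$ with the following property. Let $P,P'$ be any populations, let $1\leq J\leq\mu$ be an integer, and put $b=\mu/J$ and $\epsilon=b^{-1/D}$. Then there are sets $A_j\subseteq P$ and $B_j\subseteq P'$, for $j\in I$, such that
\[
(1-C\epsilon)J\leq\size I\leq J,\qquad \size{B_j}\leq\size{A_j},\qquad b/2\leq\size{A_j}\leq3b/2,
\]
and
\begin{equation}\label{eq:exchange}
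\sum_{j\in I}\Big(H\big((P\setminus A_j)\cup B_j\big)-H(P)\Big)\geq H(P')-H(P)-C\epsilon\,H(P\cup P').
\end{equation}
\end{theorem}
\begin{proof}
We may assume that the $2\mu$ points have distinct values of $\theta_1$. Otherwise, take a sequence of perturbations with this property that converges to $(P,P')$. There are finitely many possible families of swaps, so one of them occurs infinitely often, and \eqref{eq:exchange} passes to the limit because $H$ is continuous.

Run Algorithm~\ref{alg:main}. The bounds on $\size{A_j}$ and $\size{B_j}$ hold by construction. By Lemma~\ref{lem:cost}, at most $2\sum_j\Delta_j/b=O(\epsilon J)$ shares lie outside $I$.

Let $L_j=\big(U(P)\setminus U(P\setminus A_j)\big)\setminus R_j$. Treating $R_j$ and its complement separately, we get
\begin{equation}\label{eq:split}
H\big((P\setminus A_j)\cup B_j\big)-H(P)\geq H_{R_j}(B_j)-H_{R_j}(P)-\vol L_j.
\end{equation}
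We sum the three terms on the right over $j\in I$.

For the first term, let $j\in I$. A uniformly random subset of $B^0_j$ of size $\size{B_j}$ omits each member with probability at most $\Delta_j/\size{B^0_j}\leq2\Delta_j/b$. By \eqref{eq:balance},
\[
H_{R_j}(B_j)\geq H_{R_j}(B^0_j)-2\Delta_jV/\mu.
\]
For $j\notin I$ we have $H_{R_j}(B^0_j)\leq V/J\leq2\Delta_jV/\mu$. Lemmas~\ref{lem:cost} and~\ref{lem:cover} and the choice of $Q$ now give
\[
\sum_{j\in I}H_{R_j}(B_j)\geq\sum_{j=1}^JH_{R_j}(B^0_j)-O(\epsilon V)\geq H(P')-O(\epsilon V).
\]

For the second term, $\sum_{j\in I}H_{R_j}(P)\leq H(P)$, since the sets $R_j$ are disjoint.

For the third term, a point of $L_j$ is covered by $P$, and every member of $P$ that covers it is in $A_j$. The sets $A_j$ are disjoint, and hence so are the sets $L_j$. A point of $L_j$ either has its direction outside $Q$, or lies in some $R_i$ with $i\neq j$. In the latter case it is in $E$, by Lemma~\ref{lem:cover}, because $P_i\cup N_i\subseteq P\setminus A_j$. Therefore $\sum_j\vol L_j=O(\epsilon V)$, and \eqref{eq:exchange} follows from \eqref{eq:split}. \qed
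\end{proof}

\subsection{Time Complexity}

For $\lambda\geq2$ we will use
\begin{equation}\label{eq:J}
J=\lceil3\mu/(2\lambda)\rceil\leq\mu,\qquad\text{for which}\qquad 2\lambda/5\leq b\leq2\lambda/3.
\end{equation}
Every swap of Theorem~\ref{thm:exchange} then needs at most $\lambda$ offspring, and $\epsilon=O(\lambda^{-1/D})$.

\begin{theorem}\label{thm:time}
Let $\lambda\geq2$, and let $O$ be any population. From any initial population, a locally optimal archiver can be led to a hypervolume of at least $(1-O(\lambda^{-1/D}))H(O)$ in $O((\mu/\lambda)\log\lambda)$ generations.
\end{theorem}
\begin{proof}
Take $J$ from \eqref{eq:J}. For the current population $P$, let $g=(1-2C\epsilon)H(O)-H(P)$. If $g>0$, then $H(P\cup O)\leq2H(O)$, so Theorem~\ref{thm:exchange} with $P'=O$ provides a swap that gains at least $g/J$. Offering its points as offspring replaces $g$ by at most $(1-1/J)g$. After at most $\lceil J\ln\lambda\rceil$ generations we have $g\leq H(O)/\lambda$. \qed
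\end{proof}

\begin{remark}
On a finite feasible set one can try all choices of offspring, and the same proof applies. So best-improvement local search is a polynomial-time approximation scheme for hypervolume subset selection in every fixed dimension. It is slower than the scheme of~\cite{BCE}.
\end{remark}

\subsection{Error Bounds}

\begin{theorem}\label{thm:upper}
Let $r=\min\{\lambda,\mu-\lambda\}$. Every increasing $(\mu+\lambda)$-archiver is $(1+O(r^\beta/\lambda))$-approximate.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:two}, it suffices to consider a population $S$ that is stable against $O$. Let $g=H(O)-H(S)$, and assume that $g>0$. The same lemma gives
\begin{equation}\label{eq:crude}
g\leq\frac{\mu-\lambda}{\mu}H(S),\qquad H(S\cup O)\leq3H(S).
\end{equation}

We first claim that $g=O(\lambda^{-1/D})H(S)$. For $\lambda=1$ this follows from \eqref{eq:crude}. For $\lambda\geq2$, apply Theorem~\ref{thm:exchange} with $P=S$, $P'=O$, and $J$ from \eqref{eq:J}. By stability, no term on the left of \eqref{eq:exchange} is positive, and the claim follows. Since $\lambda^{-1/D}=\lambda^\beta/\lambda$, this proves the theorem when $r=\lambda$ or $r\geq\mu/8$.

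It remains to treat $r=\mu-\lambda<\mu/8$. If $r\leq(2C)^D$, then \eqref{eq:crude} suffices. Otherwise we exchange the roles of the two populations, and apply Theorem~\ref{thm:exchange} with
\[
P=O,\qquad P'=S,\qquad J=\lfloor\mu/(2r)\rfloor\geq4.
\]
Then $b\geq2r$. Hence $\size{A_j}\geq r$ and $C\epsilon\leq Cr^{-1/D}\leq1/2$, so that $\size I\geq J/2\geq2$. Each family $(O\setminus A_j)\cup B_j$ has at most $\mu$ members. At most $\mu-r=\lambda$ of them come from $O$, and the rest come from $S$. By stability its hypervolume is at most $H(S)=H(O)-g$. Now \eqref{eq:exchange} and \eqref{eq:crude} give $-\size I\,g\geq-g-3C\epsilon H(S)$, that is,
\[
g\leq\frac{3C\epsilon}{\size I-1}H(S)=O\Big(r^{-1/D}\cdot\frac r\mu\Big)H(S)=O(r^\beta/\lambda)H(S),
\]
as required. \qed
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}.

\begin{corollary}
For fixed $d\geq2$, we have $\sup_{\mu>\lambda}\alpha_d(\mu,\lambda)=1+\Theta(\lambda^{-1/(d-1)})$.
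\end{corollary}
\begin{proof}
Use $r\leq\lambda$ for the upper bound, and $\mu=2\lambda$ for the lower bound. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the approximation error of non-decreasing hypervolume-based archiving, up to a factor that depends only on the number of objectives, for all population and offspring sizes. When $\lambda\leq\mu/2$ the error is of order $1/\lambda$ for two objectives, and of order $1/\sqrt\lambda$ for three, as in the selection of architectures by size, speed, and error rate. When the number of objectives is unrestricted, a ratio bounded away from $2$ requires $\lambda$ to be a constant fraction of $\mu$.

We did not optimize the constants in \eqref{eq:main}, and they depend heavily on $d$. It would be useful to know how quickly $d$ must grow for the behavior of Theorem~\ref{thm:many} to take over. Our upper bounds also concern what an archiver can reach with favorable offspring. They do not say how likely a given mutation operator is to produce those offspring, and they leave open the competitive ratio against adversarial offspring, which is also studied in~\cite{BF}.

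\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

The sets $S$ and $O$ will be pieces of two interleaved lattices in logarithmic coordinates. A mixture pays for the interface between them, as in Peierls' argument for spin systems~\cite{Peierls}. Overlaps of boxes on a lattice also encode a graph in the hardness proof of~\cite{BCE}.

\subsubsection{The graph.}
Let $L=\lfloor\mu^{1/D}\rfloor$. Choose a set $\Lambda$ of $\mu$ points that is closed downwards in $\Z^D_{\geq0}$ and satisfies
\[
\{0,\dots,L-1\}^D\subseteq\Lambda\subseteq\{0,\dots,L\}^D.
\]
Write $\mathbf e_a$ for the unit vectors, and let $g_a=\mathbf e_{a+1}-\mathbf e_a\in\Z^d$, with indices modulo $d$. For $z\in\Lambda$ define
\[
s(z)=\sum_{a=1}^Dz_a(g_d-g_a),\qquad o(z)=s(z)+g_d.
\]
Every linear relation among $g_1,\dots,g_d$ is a multiple of $\sum_ag_a=0$, so the linear map $s$ is injective. Define the \emph{color} of $v\in\Z^d$ as $\sum_aav_a \bmod d$. Each $g_a$ has color $1$, so $s(z)$ has color $0$ and $o(z)$ has color $1$.

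Let $\Gamma$ be the bipartite graph on these $2\mu$ vectors in which $o(z)$ is joined to $s(z)$, and to $s(z+\mathbf e_a)$ whenever $z+\mathbf e_a\in\Lambda$. Its degrees are at most $d$. All vertices have coordinate sum $0$, so $\delta(v,v')=\norm{v-v'}_1/2$ is an integer. We use three facts.
\begin{itemize}
\item The ends of an edge differ by some $g_a$, so they have $\delta=1$.
\item Distinct vertices of one color have $\delta\geq2$, since $\mathbf e_a-\mathbf e_{a'}$ has nonzero color for $a\neq a'$.
\item Distinct vertices $v,v'$ are joined by a path of length $O(\delta(v,v'))$. Indeed, $z$ and $z'$ are joined in $\Lambda$ by a grid path of length $\norm{z-z'}_1$ through their coordinatewise minimum, and $\norm{z-z'}_1=O(\norm{s(z)-s(z')}_1)$.
\end{itemize}

\subsubsection{Its expansion.}
Suppose that a vertex set $K$ and its complement both have at least $2m$ vertices, where $m\geq1$. We claim that the number $f$ of edges leaving $K$ satisfies
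\begin{equation}\label{eq:iso}
f=\Omega(m^\beta).
\end{equation}
We use the following consequence of the inequality of Bollob\'as and Leader~\cite{BL}: a nonempty set $A$ containing at most half of the grid $\{0,\dots,L-1\}^D$ is left by at least $\size A^\beta$ edges of that grid.

Map $s(z)$ and $o(z)$ to the grid point with coordinates $\min\{z_a,L-1\}$. The fibers of this map are connected in $\Gamma$ and have at most $2^d$ vertices, and the fibers of neighboring grid points are joined by an edge. In particular, $K$ splits at most $f$ fibers.

If $f\geq m/2^d$ we are done. Otherwise, at least $m/2^d$ fibers lie inside $K$, and at least $m/2^d$ lie outside it. So at least $(m/2^d)^\beta$ grid edges leave the set of fibers inside $K$. At most $2Df$ of them end at a split fiber, and at most $f$ end at a fiber outside $K$. This proves \eqref{eq:iso}.

\subsubsection{The boxes.}
Let $q\geq4$ be a large constant; the implied constants below do not depend on it. Given a number $\xi_v\in[0,1]$ for every vertex $v$, put
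\[
p_v=\big(q^{v_1},\dots,q^{v_D},(1+\xi_v)q^{v_d}\big).
\]
Let $S$ and $O$ consist of the points of colors $0$ and $1$, respectively. We identify $v$ with $p_v$. Then
\begin{equation}\label{eq:overlap}
\W(p_v)=1+\xi_v\leq2,\qquad\vol\big(\bx(p_v)\cap\bx(p_{v'})\big)\leq2q^{-\delta(v,v')}.
\end{equation}

For $w\in\Z^d$ consider the cell $\prod_a(q^{w_a}/2,q^{w_a}]$. These cells are disjoint. Since $q\geq4$, the cell of $w$ is contained in $\bx(p_v)$ if $v\geq w$, and is disjoint from it otherwise. In particular, the cell of a vertex $v$ is covered by $p_v$ alone, which proves the second property of the lemma.

Now let $w$ be the coordinatewise minimum of the two ends of an edge. Its coordinates sum to $-1$, so its cell has volume
\[
\kappa=2^{-d}/q.
\]
A vertex above $w$ has the form $w+\mathbf e_a$, and these $d$ vectors have distinct colors. So every edge has a cell of volume $\kappa$ that is covered by its two ends and meets no other box.

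\subsubsection{Equalizing the two populations.}
Order the vertices arbitrarily. Let $\own(v)$ be what remains of $\bx(p_v)$ after removing all boxes of the other color and all earlier boxes of the same color. The sets $\own(v)$ partition the symmetric difference of $U(S)$ and $U(O)$.

The removed volume $\psi_v(\xi)$ is continuous in $\xi$, and by \eqref{eq:overlap} it is at most $\sum_{\ell\geq1}O(\ell^d)q^{-\ell}=O(1/q)$. For large $q$, the map
\[
\xi\mapsto\Big(\psi_v(\xi)+\tfrac\kappa2(d-\deg v)\Big)_v
\]
therefore sends $[0,1]^{2\mu}$ into itself. By Brouwer's theorem it has a fixed point, which we take as $\xi$. Then
\[
\vol\own(v)=1+\tfrac\kappa2(d-\deg v).
\]
The degrees of either color sum to the number $M$ of edges. Hence
\[
H(S)=H(O)=\vol\big(U(S)\cap U(O)\big)+\mu\big(1+\tfrac{\kappa d}2\big)-\tfrac\kappa2M,
\]
which completes the proof of the first property.

\subsubsection{Mixtures.}
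Let $Z$ be a set of $\mu$ vertices, and let $f_i$ be the number of edges with exactly $i$ ends in $Z$. Call an edge a \emph{defect} if it has zero or two ends in $Z$.

Inside $U(S)\cap U(O)$, the set $Z$ misses the cells of $f_0$ edges. It covers $\own(v)$ for every $v\in Z$, and these sets have total volume $\mu(1+\kappa d/2)-\frac\kappa2(f_1+2f_2)$. For $v'\notin Z$, a point of $\own(v')$ can be covered only by a vertex of $Z$ with the color of $v'$. Since $M=f_0+f_1+f_2$, we obtain
\begin{equation}\label{eq:mixture}
H(Z)\leq H(S)-\frac\kappa2(f_0+f_2)+\sum_{\substack{v\in Z,\ v'\notin Z\\\text{of one color}}}2q^{-\delta(v,v')}.
\end{equation}

For each pair in the sum, fix a shortest path from $v$ to $v'$. It has even length, starts in $Z$, and ends outside $Z$, so it contains a defect. A given edge lies on the paths of $O(\ell^{2d})$ pairs with $\delta(v,v')=\ell$, because both $v$ and $v'$ are then within distance $O(\ell)$ of it. Only values $\ell\geq2$ occur. The sum in \eqref{eq:mixture} is thus at most
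\[
(f_0+f_2)\sum_{\ell\geq2}O(\ell^{2d})q^{-\ell}=(f_0+f_2)\cdot O(q^{-2}).
\]
Choose $q$, depending only on $d$, so large that this is at most $\frac\kappa4(f_0+f_2)$. Then $H(Z)\leq H(S)-\frac\kappa4(f_0+f_2)$.

Finally, the defects are exactly the edges leaving $K=(S\setminus Z)\cup(O\cap Z)$. If $Z$ has $t$ points in $O$, then $K$ has $2t$ vertices and its complement has $2(\mu-t)$. For $0<t<\mu$, \eqref{eq:iso} gives $f_0+f_2=\Omega(\min\{t,\mu-t\}^\beta)$, and the third property follows. \qed

\end{document}
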